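# Parametric linear programs whose Simplex paths stay long after any small fraction of the inequalities is reversed

Claude

*Autonomous unpublished manuscript*

## Abstract

Adler proved that if fair coins decide the directions of the $n$ inequalities of a parametric linear program in general position, then a nonempty path of optimal bases has expected length $O(n)$. We show that this theorem has no local version. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$, some parametric program with $n$ inequalities in general position has the following property. Whichever set of at most $\delta n$ inequalities is reversed, the program is solvable throughout the parameter interval $[0,1]$ and has at least $2^{n^{1-\varepsilon}}$ optimal bases there. A second family has $2^{\Omega(n)}$ optimal bases after any $\delta n/\log n$ or fewer reversals, for an absolute constant $\delta>0$. The parameter may be placed in the right hand side, in the objective, or in both.

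## Introduction

Consider the parametric linear program

$$P(\theta):\quad \max\ (c+\theta c')^Tx\quad\text{s.t.}\quad Ax\le b+\theta b',\quad x\ge0,$$

where $A\in R^{m\times d}$, so that there are $n=m+d$ inequalities. Let $S$ be the set of bases that are optimal for some $\theta$. The parametric Simplex method visits them in turn. Murty [16] and Goldfarb [12] showed that $|S|$ can be exponential; see Amenta and Ziegler [5] for the geometry of such examples and Black [8] for stronger ones. Adler [1], and independently Haimovich [14], showed that they are exceptional. If each inequality of a program in general position is reversed independently with probability $1/2$, then

$$E(|S|\mid S\ne\emptyset)\le\min(m,d)+1 .$$

Quadratic bounds for complete Simplex algorithms followed in the same model [2,3,23].

In his concluding remarks Adler raises two objections to the model: its symmetry has little to do with practical programs, and few of the programs it generates are solvable. A natural response is to stay near a given program and reverse only a small fraction of its inequalities. For numerical noise, a local theory of this kind exists. Smoothed analysis gives polynomial bounds near every program (Spielman and Teng [22], Bach and Huiberts [7]).

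We show that no such theory exists for reversals. Even the *best* choice of a small fraction of the inequalities may fail to give a short path. For all large $n$ we prove the existence of programs in general position of the following two kinds.

(i) Given $\varepsilon>0$, every reversal of at most $\delta(\varepsilon)n$ inequalities leaves $|S|\ge2^{n^{1-\varepsilon}}$.

(ii) Every reversal of at most $\delta n/\log n$ inequalities leaves $|S|\ge2^{\delta n}$, where $\delta>0$ is absolute.

All these reversed programs are solvable for $0\le\theta\le1$. The number of reversals in (i) has the largest possible order, since about $n/4$ reversals suffice to make $S$ empty. The examples cited above concern one fixed choice of directions. We know of no earlier superpolynomial example that survives every choice of a linear number of reversals.

The classical defence against faults replaces each element by its own redundant block (von Neumann [17]). It does not give (i), because an adversary with $\delta n$ reversals controls a whole block as soon as there are more than $1/\delta$ blocks. Adversarial faults have been studied for circuits by Gál and Szegedy [11] and by Anshu et al. [6]. In a linear program there is the further difficulty that one faulty part can make the entire problem infeasible or unbounded.

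Our construction has two ingredients. First, small folding devices of the Klee–Minty type (see [5]) are placed on a sparse acyclic graph that keeps a long path after many deletions. Such graphs are due to Erdős, Graham and Szemerédi [10] and to Schnitger [21]. Second, two blocks of inequalities, shared by all the devices, restore feasibility and boundedness by changing the right hand sides and costs as little as possible in a nearly Euclidean norm. After $t$ reversals these changes have norm $O(\sqrt t)$, so they disable only $O(t)$ devices.

Section 1 describes the model and section 2 collects the tools. Section 3 proves the main theorem for a parametric right hand side. Section 4 transfers it to the other programs treated in [1], and section 5 discusses what remains open.

## Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $v_+,v_-\ge0$ for the positive and negative parts of $v$. The *weight* of a sign vector is its number of entries equal to $-1$. A dot over a function of $\theta$ denotes its right derivative. The symbol ⊠ ends a proof.

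## 1. Reversing a Few Inequalities

As in [1], the data are *full* if all $m\times m$ minors of $(A,I,b,b')$ and all $d\times d$ minors of $(A^T,I,c,c')$ are nonzero. When only one side is parameterized, the unused vector $b'$ or $c'$ is omitted. This is what we mean by general position.

For $\sigma\in\{\pm1\}^n$, the *occurrence* $P_\sigma(\theta)$ is obtained by reversing the inequalities with $\sigma_i=-1$. Reversing $x_j\ge0$ is equivalent to negating the $j$th column and its costs. We write $S_\sigma$ for the set of bases of $P_\sigma$ that are optimal for some $\theta$.

**Theorem 1.1**

If the data are full and $m,d\ge3$, then $S_\sigma=\emptyset$ for some $\sigma$ of weight at most $(\min(m,d)+3)/2$.

**Proof:**

Consider the $n$ linear forms $x_j$ and $(\tau b+\theta b'-Ax)_i$ in $(x,\theta,\tau)\in R^{d+2}$. By fullness any $d+2$ of them are independent. Hence any $d+3$ satisfy a linear relation with no zero coefficient. Scale the relation so that at most half of its coefficients are negative, and reverse those inequalities. At a feasible point all $d+3$ forms must now vanish, which is impossible with $\tau=1$. If $b'$ is absent, use one form fewer. The same argument applies to the dual. ⊠

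## 2. Preliminary Results

An acyclic directed graph is *$(h,D)$-depth-robust* if deleting any $h$ or fewer vertices leaves a directed path with at least $D$ vertices. Degrees count both entering and leaving arcs.

**Theorem 2.1** (Schnitger [21]; Erdős, Graham and Szemerédi [10])

(i) For every $\varepsilon>0$ there are $\Delta$ and $a>0$ such that, for all large $k$, some graph with $k$ vertices and degrees at most $\Delta$ is $(ak,k^{1-\varepsilon})$-depth-robust.

(ii) There are $C,a>0$ such that, for all large $q$, some graph with $q$ vertices and at most $Cq\log q$ arcs is $(aq,aq)$-depth-robust.

Schnitger deletes arcs, which is equivalent up to a constant factor when degrees are bounded. Intermediate sizes are reached by adding isolated vertices.

**Corollary 1** (compare Alwen, Blocki and Pietrzak [4])

There is an $a'>0$ such that, for all large $k$, some graph with $k$ vertices and degrees at most 3 is $(a'k/\log k,\ a'k)$-depth-robust.

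**Proof:**

In (ii), delete the vertices of degree above $\ell=\lceil4Ca^{-1}\log q\rceil$. There are at most $aq/2$ of them. Replace each remaining vertex by a path with $3\ell$ vertices. Attach its entering arcs to distinct vertices of the first third, and its leaving arcs to distinct vertices of the last third. The result has at most $3\ell q$ vertices and is $(aq/2,aq\ell)$-depth-robust. ⊠

For a closed subset $Y$ of the unit sphere of $R^r$, let $w(Y)=E\max_{y\in Y}g^Ty$, where $g$ is a standard Gaussian vector.

**Theorem 2.2** (Gordon [13]; see [9, section 3] for this form)

If $w(Y)<\sqrt{q-1}$, then a uniformly random subspace of codimension $q$ meets $Y$ with probability at most $\exp(-(\sqrt{q-1}-w(Y))^2/2)$.

The next lemma gives a system that describes an approximate Euclidean ball whichever few of its inequalities are reversed. It rests on almost Euclidean subspaces of the kind found by Kashin [15].

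**Lemma 2.1**

There is an absolute constant $\alpha\in(0,1)$ with the following property. For all large $r$ and all $N\le r/10$ there are $G\in R^{r\times N}$ and $H\in R^{r\times\lfloor r/8\rfloor}$ such that, for every $\sigma$ of weight at most $\alpha^2r/16$, the system

$$\sigma_i(Gs+Hw+\rho\mathbf 1)_i\ge0\qquad(i=1,\dots,r)\tag{2.1}$$

has these properties.

(i) Every solution satisfies $\rho\ge\frac\alpha2\|(s,w)\|$.

(ii) If $\rho>0$ and $\|s\|\le\frac\alpha2\rho$, then some $w$ satisfies all the inequalities strictly.

**Proof:**

If $\|\zeta\|\le1$ and $\|\zeta\|_1\le\alpha\sqrt r$, then for every $\tau>0$,

$$|g^T\zeta|\le\tau\alpha\sqrt r+\|(|g|-\tau\mathbf 1)_+\|.$$

Choose $\tau$ large and then $\alpha$ small, so that the right side has mean at most $0.1\sqrt r$. The unit vectors with $\|\zeta\|_1\le\alpha\sqrt r$ then form a set with $w(Y)\le0.1\sqrt r$. Since $E\|g_+\|\le\sqrt{r/2}$, the unit vectors with $\|v_-\|_1\le\alpha\sqrt r$ form a set with $w(Y)\le0.81\sqrt r$.

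Take a uniformly random pair of subspaces $W\subset U$ of dimensions $\lfloor r/8\rfloor$ and $\lfloor r/4\rfloor$. We have $0.1<\sqrt{1/8}$ and $0.81<\sqrt{3/4}$. So by Theorem 2.2, for large $r$ some pair satisfies

$$\|\zeta\|_1>\alpha\sqrt r\|\zeta\|\quad(0\ne\zeta\in W^\perp),\qquad \|v_-\|_1\ge\alpha\sqrt r\|v\|\quad(v\in U).$$

Choose the columns of $(G,H)$ in $U$, mutually orthogonal and of length $\sqrt r$, with those of $H$ spanning $W$.

For (i), put $v=Gs+Hw$. Bounding the unreversed and reversed coordinates separately gives

$$\alpha\sqrt r\|v\|\le\|v_-\|_1\le r\rho_++\tfrac\alpha4\sqrt r\|v\|.$$

Since $\|v\|=\sqrt r\|(s,w)\|$, we get $\frac{3\alpha}4\|(s,w)\|\le\rho_+$. A negative $\rho$ would force $v=0$ and violate an unreversed inequality.

If (ii) fails, separation gives a nonzero $\zeta\in W^\perp$ with $\sigma_i\zeta_i\ge0$ for all $i$ and $\zeta^T(Gs+\rho\mathbf 1)\le0$. But

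$$\zeta^T\mathbf 1\ge\|\zeta\|_1-\tfrac\alpha2\sqrt r\|\zeta\|>\tfrac\alpha2\sqrt r\|\zeta\|,\qquad|\zeta^TGs|\le\tfrac\alpha2\rho\sqrt r\|\zeta\|,$$

a contradiction. ⊠

We also use four standard facts.

**(F1)** The optimal values of a lexicographic linear program, when finite, are continuous piecewise affine functions of the right hand side on the set where the program is feasible.

**(F2)** If a polyhedral convex function has a unique minimizer on a polyhedron, its excess over the minimum is at least a positive constant times the distance to that minimizer. If its set of minimizers is nonempty and bounded, then adding the linear function with coefficients $(\tau,\tau^2,\dots)$, for small $\tau>0$, makes the lexicographically smallest minimizer the unique one.

**(F3)** (Rockafellar [20].) Let a matrix $F$ have full column rank. A *circuit* is a nonzero $\xi$ for which $F\xi$ has minimal support. Up to scaling there are finitely many. Every $z$ is a sum of circuits $\xi$ such that each nonzero entry of $F\xi$ has the sign of the same entry of $Fz$.

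**(F4)** (Robinson [19].) Suppose a linear program in inequality form has a strictly feasible point and a nonempty bounded optimal set. Then it stays solvable under small changes of all its data, and its value is continuous at the given data.

## 3. Parametric R.H.S. Linear Programs

Fix an integer $\Delta\ge1$ and a number $a>0$. Let $\Gamma$ be an $(h,D)$-depth-robust graph with $k$ vertices, degrees at most $\Delta$, integer $D\ge1$, and $\max(h,D)\ge ak$. Number the vertices so that every arc $l\to j$ has $l<j$. Put

$$\gamma=\frac1{3\Delta+2},\qquad L=\lceil\log_2(64/\gamma^2)\rceil,\qquad p=(L+2)k,\qquad N=(2L+3)k,$$

and let $25N\le n\le50N$. We take $k$ large. The letter $K$ stands for constants that depend only on $\Delta$.

**The network.** Vertex $j$ has variables $e_j,y_{j0},\dots,y_{jL}$. Listed in this order, vertex by vertex, they form $z\in R^p$. The *output* of $j$ is $v_j=y_{jL}$, and its *input* is the affine form

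$$u_j=\kappa_j+\kappa'_j\theta+\sum_{l\to j}\kappa_{lj}v_l .$$

We call $\kappa_j,\kappa'_j,\kappa_{lj}$ the *coefficients at $j$*. Vertex $j$ owns the $2L+3$ forms

$$e_j\pm(y_{j0}-u_j),\qquad y_{ji}+1\pm2y_{j,i-1}\quad(1\le i\le L),\qquad2-v_j.\tag{3.1}$$

List all these forms as $f_1(z,\theta),\dots,f_N(z,\theta)$.

Draw the coefficients uniformly from $[-\gamma,\gamma]$ and costs $\pi_1,\dots,\pi_p$ uniformly from $[1,2]$, all independently. Let $\Lambda=\mathrm{diag}(\eta,\eta^2,\dots,\eta^p)$, where $\eta\in(0,1)$ will be small.

**The two blocks.** Split the remaining $n-N$ inequalities as evenly as possible into two fixed systems of type (2.1). In the first, the vector $s$ has dimension $N$. In the second it has dimension $p$.

Call $\sigma\in\{\pm1\}^n$ *admissible* if its weight $t$ is at most $\delta h$. The constant $\delta\le\alpha^2/16$ will depend only on $\Delta$ and $a$. Since $h\le k$, Lemma 2.1 applies to both blocks. The objects defined next depend on an admissible $\sigma$, which we suppress in the notation.

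Let $\nu(s)$ be the least $\rho$ for which the first block has a solution with the given $s$. Let $B\subset R^p$ be the polytope of vectors for which the second block has a solution with $\rho=1$, and put $\mu(\lambda)=\max_{y\in B}\lambda^Ty$. By Lemma 2.1, both $\nu$ and $\mu$ lie between $\frac\alpha2\|\cdot\|$ and $\frac2\alpha\|\cdot\|$.

For $0\le\theta\le1$ and $s\in R^N$ put

$$X(\theta,s)=\{z:\ \sigma_i(f_i(z,\theta)-s_i)\ge0,\ i=1,\dots,N\}.$$

Let $\mathcal C$ be the solution cone of the corresponding homogeneous system in $z$, and define the polyhedra

$$\mathcal S_\theta=\{s:X(\theta,s)\ne\emptyset\},\qquad\mathcal L=\{\lambda:(\pi+\lambda)^T\Lambda\xi\ge0\text{ for all }\xi\in\mathcal C\}.$$

These are the changes of right hand side that restore feasibility and the changes of cost that restore boundedness. Let $s^*(\theta)$ be the lexicographically smallest minimizer of $\nu$ on $\mathcal S_\theta$, and let $\lambda^*$ be that of $\mu$ on $\mathcal L$.

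A vertex is *intact* if none of its inequalities is reversed. It is *clean* if it and all its immediate predecessors are intact.

**Lemma 3.1**

(i) The vectors $s^*(\theta)$ and $\lambda^*$ exist and have norm at most $K\sqrt t$. The function $s^*$ is continuous and piecewise affine.

(ii) Neither $s^*$ nor $\lambda^*$ depends on the coefficients at clean vertices. Moreover, $\lambda^*$ does not depend on the cost of $v_j$ for any intact $j$.

(iii) If $j$ is clean, a vector of $\mathcal C$ stays in $\mathcal C$ when its coordinate $e_j$ is set to zero.

**Proof:**

Let $j$ be intact. In $\mathcal C$ we have $y_{ji}\ge2|y_{j,i-1}|$ and $y_{jL}\le0$. So all $y_{ji}$ vanish, and $e_j\ge0$. If $j$ is clean, the outputs of its predecessors vanish too, and its first two inequalities say only that $e_j\ge0$. This proves (iii), and shows that $\mathcal L$ does not depend on the quantities named in (ii).

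The coefficients at $j$ and the variable $e_j$ occur only in the first two inequalities of $j$. When $j$ is intact, a large $e_j$ satisfies both. Hence $\mathcal S_\theta$ does not depend on those coefficients, and (ii) follows.

For (i), set every $y_{ji}=0$ and every $e_j=1$. All forms (3.1) then take values in $[0,2]$. Put $s_i=f_i$ at reversed inequalities and $s_i=0$ elsewhere. This gives a point of $\mathcal S_\theta$ of norm at most $2\sqrt t$.

Next put $\lambda_i=-\pi_i$ on the variables of vertices that are not intact, and $\lambda_i=0$ elsewhere. By the first paragraph this is a point of $\mathcal L$, and its norm is at most $2\sqrt{(L+2)t}$. Comparing $\nu$ and $\mu$ with the Euclidean norm gives existence and the bounds. The last assertion of (i) is (F1). ⊠

Put $\omega=\Lambda(\pi+\lambda^*)$. The *repaired program*

$$Q(\theta):\quad\min\ \omega^Tz\quad\text{s.t.}\quad z\in X(\theta,s^*(\theta))$$

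is solvable for $0\le\theta\le1$. At an intact vertex $j$, every feasible point satisfies

$$|v_j|\le2+\max_i|s^*_i(\theta)|,\tag{3.2}$$

where $i$ ranges over the inequalities of $j$.

We first show that an output does not depend on the coefficients at later clean vertices. For intact $l$, obtain $\omega^l$ from $\omega$ by setting to zero the entry of $e_j$ for every clean $j>l$. By Lemma 3.1(iii), this objective is also bounded below on $X(\theta,s^*(\theta))$. Let $V_l(\theta)$ be the least value of $v_l$ among its minimizers.

By (F1), $V_l$ is continuous and piecewise affine. For clean $j>l$, the variable $e_j$ now has no cost and can be eliminated together with its two inequalities. In view of Lemma 3.1(ii),

$$V_l\text{ does not depend on the coefficients at clean vertices }j>l.\tag{3.3}$$

Let $\mathcal E$ be the following event: for every admissible $\sigma$, every intact $l$ and every $\theta\in[0,1]$, all optimal solutions of $Q(\theta)$ have $v_l=V_l(\theta)$. The random costs serve to exclude ties, in the spirit of the isolation lemma [18].

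**Lemma 3.2**

$\Pr[\mathcal E]\to1$ as $\eta\to0$.

**Proof:**

Fix $\sigma$ and an intact $l$, and let $v_l$ be the $i$th coordinate of $z$. By Lemma 3.1,

$$\|\omega-\omega^l\|\le K\sqrt k\,\eta^{i+1}.$$

Suppose that for some $\theta$ a minimizer $z$ of $\omega$ and a minimizer $\tilde z$ of $\omega^l$ differ in coordinate $i$. The linear parts of (3.1) have full column rank, so we may decompose $\tilde z-z$ by (F3). Some term $\xi$ has $\xi_i\ne0$.

At $z+\xi$ and at $\tilde z-\xi$, every form lies between its values at $z$ and $\tilde z$. Both points are therefore feasible, and $\omega^T\xi\ge0\ge(\omega^l)^T\xi$. After scaling $\xi$ to unit length,

$$|\omega^T\xi|\le K\sqrt k\,\eta^{i+1}.\tag{3.4}$$

The finitely many unit circuits depend only on the coefficients. Condition on these and on all costs except $\pi_i$. By Lemma 3.1(ii), $\omega^T\xi$ equals $\eta^i\xi_i\pi_i$ plus a constant. So for a given unit circuit, (3.4) has probability at most $2K\sqrt k\,\eta/|\xi_i|$.

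Sum over $\sigma$, $l$ and $\xi$. For each choice of coefficients, the conditional probability that $\mathcal E$ fails tends to zero. Bounded convergence completes the proof. ⊠

Call a vertex *quiet at $\theta$* if it is intact, $|s_i^*(\theta)|<2^{-L-2}$ on its inequalities, and $|\lambda_i^*|\le1/2$ on its variables. Call it *good at $\theta$* if it and all its neighbours are quiet. By Lemma 3.1(i) and the degree bound,

$$\text{at most }Kt\text{ vertices are not good at }\theta.\tag{3.5}$$

A vertex that is good at $\theta$ is also good at all nearby parameter values.

At a given vertex, write $s_0^\pm,s_1^\pm,\dots,s_L^\pm$ for the entries of $s$ that belong to the paired forms in (3.1). Define

$$T_i(y)=\max(s_i^+-1-2y,\ s_i^--1+2y),$$

$$\bar e=\tfrac12(s_0^++s_0^-),\qquad\bar y_0=u+\tfrac12(s_0^+-s_0^-),\qquad\bar y_i=T_i(\bar y_{i-1}).$$

For vertex $j$, write $F_j(u,s)=\bar y_L$. A choice of one term in each of the $L$ maxima is a *branch*. On each branch, $F_j$ is $\pm2^Lu$ plus an affine function of $s$.

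**Lemma 3.3**

Let $\eta$ be small enough in terms of $k$ and $\Delta$. If $j$ is good at $\theta$, then every optimal solution of $Q(\theta)$ has $v_j=F_j(u_j,s^*(\theta))$.

**Proof:**

By (3.2), the predecessors of $j$ have $|v_l|\le3$, so $|u_j|\le1$. Induction gives

$$|\bar y_i|\le1+(2^{i+1}-1)2^{-L-2}\le3/2.$$

Thus $(\bar e,\bar y)$ satisfies all the inequalities of $j$. In an optimal solution, replace the variables $(e,y)$ of $j$ by $(\bar e,\bar y)$. At each immediate successor $j'$, increase $e_{j'}$ by $|y_L-\bar y_L|$. The successors are intact, so the new point is feasible.

Put $g_0=e-\bar e$, and $g_i=y_i-T_i(y_{i-1})$ for $i\ge1$. Feasibility of the old point gives $g_i\ge0$ and $|y_0-\bar y_0|\le g_0$. Each $T_i$ has Lipschitz constant 2, so

$$|y_i-\bar y_i-g_i|\le2^L(g_0+\dots+g_{i-1})\qquad(i\ge1).$$

Associate $g_0$ with the variable $e$, and $g_i$ with $y_i$ for $i\ge1$. Let $q_i$ be the position of that variable in $z$. Since $j$ is quiet, $\omega_{q_i}\ge\eta^{q_i}/2$. Every other effect of $g_i$ is on later variables, whose entries in $\omega$ have absolute value at most $K\sqrt k\,\eta^{q_i+1}$. The replacement therefore lowers the objective by at least

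$$\sum_{i=0}^Lg_i\,\eta^{q_i}\left(\tfrac12-K\sqrt k\,\eta\right).$$

For small $\eta$, optimality forces every $g_i$ to vanish. ⊠

Fix $\eta$ so that Lemma 3.3 applies and $\Pr[\mathcal E]\ge1/2$.

**Lemma 3.4**

If $\delta$ is small and $k$ is large in terms of $\Delta$ and $a$, then the coefficients and costs can be chosen so that $\mathcal E$ holds and, for every admissible $\sigma$, the vector function $V=(V_l)_{l\text{ intact}}$ has at least $4^D/k$ maximal affine pieces on $[0,1]$.

**Proof:**

Fix an admissible $\sigma$ and $\theta\in[0,1)$. Condition on all costs and on the coefficients at vertices that are not clean. By Lemma 3.1 this determines $s^*$, $\lambda^*$ and the set of good vertices. Every good vertex is clean.

For small $\delta$, (3.5) shows that at most $h/2$ vertices are not good. Delete them. Then remove paths with $D$ vertices, one after another by a fixed rule, until more than $h/2$ further vertices have been removed. Depth-robustness permits each step. We obtain one or more disjoint paths of good vertices, whose union $J$ satisfies

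$$|J|\ge\max(h/2,D)\ge ak/2.$$

For $j\in J$ define the functions

$$U_j(\theta')=\kappa_j+\kappa'_j\theta'+\sum_{l\to j}\kappa_{lj}V_l(\theta'),\qquad Y_j(\theta')=F_j(U_j(\theta'),s^*(\theta')),$$

and the numbers

$$M_j=\max\Big(1,\ \max_{l\to j}|\dot V_l(\theta)|\Big),\qquad Z_j=|\dot Y_j(\theta)|/M_j .$$

Reveal the coefficients at clean vertices in increasing order of the vertices. By (3.3), the functions $V_l$ with $l\to j$ are known before $j$ is reached, and $Z_j$ is known just after. We claim that, given everything revealed before $j$,

$$\Pr[Z_j\le\tau]\le\tau/64\qquad(\tau>0).\tag{3.6}$$

By (3.2), $|U_j(\theta)|\le1$. Apart from finitely many points with ties, $[-1,1]$ splits into disjoint sets $I_\beta$ according to the branch $\beta$ used by $F_j(\cdot,s^*(\theta))$. A tie has probability zero. When $U_j(\theta)\in I_\beta$,

$$\dot Y_j(\theta)=\pm2^L\Big(\kappa'_j+\sum_{l\to j}\kappa_{lj}\dot V_l(\theta)\Big)+C_\beta,\tag{3.7}$$

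where the sign and $C_\beta$ are already known.

Some coefficient $\kappa_*$ in the parentheses multiplies a number of absolute value $M_j$. Fix all coefficients at $j$ except $\kappa_*$ and $\kappa_j$. The right side of (3.7) does not involve $\kappa_j$. It has absolute value at most $\tau M_j$ only if $\kappa_*$ lies in a certain interval of length $2\tau2^{-L}$. Given $\kappa_*$, the event $U_j(\theta)\in I_\beta$ has probability at most $|I_\beta|/(2\gamma)$ over $\kappa_j$. Hence

$$\Pr[Z_j\le\tau]\le\sum_\beta\frac{\tau2^{-L}}{\gamma}\cdot\frac{|I_\beta|}{2\gamma}=\frac{\tau}{\gamma^22^L}\le\frac\tau{64},$$

which is (3.6).

By (3.6), the conditional mean of $Z_j^{-1/2}$ is at most $\frac1{64}\int_0^{64}\tau^{-1/2}d\tau=\frac14$. So $E\prod_{j\in J}Z_j^{-1/2}\le4^{-|J|}$, and Markov's inequality gives

$$\Pr\Big[\prod_{j\in J}Z_j\le4^{|J|}\Big]\le2^{-|J|}\le2^{-ak/2}.$$

Call $\theta$ *slow* for $\sigma$ if the event in brackets occurs. All the objects involved are semialgebraic, hence measurable. By Fubini's theorem and Markov's inequality, the slow values have measure above $1/2$ with probability at most $2\cdot2^{-ak/2}$.

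Since $n\le Kk$, the number of admissible $\sigma$ is at most $\sum_{i\le\delta k}\binom ni$, which is at most $2^{ak/4}$ for small $\delta$. For large $k$ we can therefore fix an outcome in $\mathcal E$ in which the slow values have measure at most $1/2$ for every admissible $\sigma$.

Suppose $\theta$ is not slow. Then $\prod Z_j\ge4^D$ along one of the chosen paths. By $\mathcal E$ and Lemma 3.3, $V_j=Y_j$ near $\theta$ for all $j\in J$, so $|\dot V_j(\theta)|=Z_jM_j$. Multiplying along the path shows that its last vertex has $|\dot V_j(\theta)|\ge4^D$.

On the other hand, (3.2) and Lemma 3.1 give $|V_j|\le K\sqrt k$ on all of $[0,1]$. The affine piece of $V$ that contains the points just to the right of $\theta$ thus has length at most $2K\sqrt k\,4^{-D}$. Such pieces cover measure at least $1/2$. For large $k$ there are at least $4^D/k$ of them. ⊠

Fix these coefficients and costs. The repaired program still depends on $\sigma$ through $s^*$ and $\lambda^*$. We now write a single program whose occurrences carry out the repairs themselves. Let $(G_1,H_1)$ and $(G_2,H_2)$ be the matrices of the two blocks. In the free variables $z,s,\rho,w_1,w_2$, consider

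$$\begin{aligned}\widetilde P(\theta):\quad\min\ \ &M(\rho+\beta_1^Ts)+\pi^T\Lambda z\\ \text{s.t.}\ \ &f_i(z,\theta)-s_i\ge0\quad(i=1,\dots,N),\\&G_1s+H_1w_1+\rho\mathbf 1\ge0,\\&G_2(\Lambda z/M-\beta_2)+H_2w_2+\mathbf 1\ge0.\end{aligned}$$

Here $M>0$, and $\beta_1,\beta_2$ are fixed vectors of norm less than $\alpha/2$. The program has exactly $n$ inequalities.

**Lemma 3.5**

Let $\Theta\subset[0,1]$ be finite. There are $\beta_1,\beta_2,M$ such that the following hold for every admissible $\sigma$ and every $\theta\in\Theta$.

(i) $\widetilde P_\sigma(\theta)$ has a strictly feasible point and a nonempty bounded optimal set.

(ii) In every optimal solution, $z$ is optimal for $Q(\theta)$.

**Proof:**

For (i), take $z=0$, choose $s$ to make the first $N$ inequalities strict, and take $\rho$ large. Lemma 2.1(ii) supplies $w_1$ and $w_2$. By Lemma 2.1(i), a recession direction has $z=0$, $w_2=0$ and $\rho\ge\frac\alpha2\|(s,w_1)\|$. The objective is positive on every nonzero direction of this kind, and (i) follows.

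For (ii), put

$$\varphi(s)=\nu(s)+\beta_1^Ts,\qquad\psi(\lambda)=\mu(\lambda)+\beta_2^T\lambda .$$

There are finitely many pairs $(\sigma,\theta)$. By (F2), we can choose $\beta_1,\beta_2$ so that, for each pair, $s^*=s^*(\theta)$ is the unique minimizer of $\varphi$ on $\mathcal S_\theta$ and $\lambda^*$ is the unique minimizer of $\psi$ on $\mathcal L$. Let

$$W(s,\lambda)=\inf\{(\pi+\lambda)^T\Lambda z:\ z\in X(\theta,s)\}.$$

The function $W(\cdot,\lambda^*)$ is finite and piecewise affine, hence Lipschitz, on $\mathcal S_\theta$. The same holds for $W(s^*,\cdot)$ on $\mathcal L$, and this function is $-\infty$ outside $\mathcal L$. So by (F2), for all large $M$,

- $s^*$ is the unique minimizer of $M\varphi(s)+W(s,\lambda^*)$ on $\mathcal S_\theta$;
- $\lambda^*$ maximizes $W(s^*,\lambda)-M\psi(\lambda)$.

The last block of $\widetilde P_\sigma$ says that $\Lambda z\in M(B+\beta_2)$, a polytope with support function $M\psi$. Linear programming duality and the second property give

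$$\min\{\pi^T\Lambda z:\ z\in X(\theta,s^*),\ \Lambda z\in M(B+\beta_2)\}=W(s^*,\lambda^*)-M\psi(\lambda^*).$$

Thus $\widetilde P_\sigma(\theta)$ attains the value $M\varphi(s^*)+W(s^*,\lambda^*)-M\psi(\lambda^*)$. At any feasible point, its objective is at least

$$M\varphi(s)+\omega^Tz-M\psi(\lambda^*)\ \ge\ M\varphi(s)+W(s,\lambda^*)-M\psi(\lambda^*).$$

By the first property, an optimal solution must have $s=s^*$ and $\omega^Tz=W(s^*,\lambda^*)$. ⊠

Lemmas 3.4 and 3.5 yield the main theorem.

**Theorem 3.1**

For every $\Delta$ and $a>0$ there are $C,\delta>0$ such that the following holds for all large $k$. Suppose that some graph with $k$ vertices and degrees at most $\Delta$ is $(h,D)$-depth-robust, where $D\ge1$ is an integer and $\max(h,D)\ge ak$. Then for every $n$ with $Ck\le n\le2Ck$ there is a program

$$P(\theta):\quad\max\ c^Tx\quad\text{s.t.}\quad Ax\le b+\theta b',\quad x\ge0$$

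with full data and $m+d=n$ that has the following property. For every $\sigma$ of weight at most $\delta h$, the occurrence $P_\sigma(\theta)$ is solvable for all $\theta\in[0,1]$, and at least $4^D/k$ bases are optimal somewhere in $[0,1]$.

**Proof:**

Take $C=25(2L+3)$. For each admissible $\sigma$ and each interior breakpoint $\theta^0$ of $V$, choose $\theta^\pm=\theta^0\pm\tau$. Take $\tau$ so small that the intervals $[\theta^-,\theta^+]$ for a given $\sigma$ are disjoint and lie in $[0,1]$. Then

$$2V(\theta^0)\ne V(\theta^-)+V(\theta^+).$$

Apply Lemma 3.5 to the set of all these points together with 0 and 1.

Let $\Phi_\sigma$ be the optimal value of $\widetilde P_\sigma$, a convex function of $\theta$. Each chosen triple satisfies

$$2\Phi_\sigma(\theta^0)<\Phi_\sigma(\theta^-)+\Phi_\sigma(\theta^+).\tag{3.8}$$

Otherwise the midpoint of optimal solutions at $\theta^-$ and $\theta^+$ would be optimal at $\theta^0$. By Lemma 3.5(ii) and $\mathcal E$, the intact outputs of all three solutions are given by $V$, which is a contradiction.

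Let $d$ be the number of variables of $\widetilde P$. Its optimal set is nonempty and bounded, so its constraint matrix has rank $d$. Take $d$ constraint forms with independent linear parts as new variables $x_1,\dots,x_d$. This substitution does not depend on $\sigma$. After negating the objective and dropping a term affine in $\theta$, we obtain a program of the stated form. Its occurrences correspond to those of $\widetilde P$ with the same weights.

Full data are dense, so perturb $(A,b,b',c)$ to full data. By (F4), a small enough perturbation preserves the finitely many strict inequalities that correspond to (3.8). It also preserves solvability at $\theta=0$ and $\theta=1$, and hence on $[0,1]$.

The perturbed value function has a breakpoint in each interval $(\theta^-,\theta^+)$, and so has at least $4^D/k$ affine pieces. Each basis is optimal on an interval on which the value is affine, and these intervals cover $[0,1]$. ⊠

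**Corollary 1**

For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$, some parametric r.h.s. program with $n$ inequalities and full data has the following property. Every occurrence of weight at most $\delta n$ is solvable on $[0,1]$ and satisfies

$$|S_\sigma|\ge2^{n^{1-\varepsilon}}.$$

**Proof:**

We may assume $\varepsilon<1$. Apply Theorem 3.1, with $k=\lfloor n/C\rfloor$, to the graphs of Theorem 2.1(i) for $\varepsilon/2$. ⊠

**Corollary 2**

There is a $\delta>0$ such that, for all large $n$, some parametric r.h.s. program with $n$ inequalities and full data has the following property. Every occurrence of weight at most $\delta n/\log n$ is solvable on $[0,1]$ and satisfies

$$|S_\sigma|\ge2^{\delta n}.$$

**Proof:**

Apply Theorem 3.1 to the graphs of the corollary to Theorem 2.1. ⊠

## 4. Parametric Objective Functions and Multiparametric Programs

**Theorem 4.1**

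Theorem 3.1 and its corollaries also hold when only the objective is parameterized, and when the objective and the right hand side are both parameterized.

**Proof:**

The dual of the program in Theorem 3.1 can be written as

$$\max\ -(b+\theta b')^Ty\quad\text{s.t.}\quad-A^Ty\le-c,\quad y\ge0.$$

Its data are full. Duality exchanges row reversals with column reversals and preserves the weight. A basis is optimal exactly when the complementary dual basis is optimal. This settles the first case.

For the second case, start again from Theorem 3.1. Since $(A^T,I,c)$ is full, all nonbasic reduced costs are nonzero, for every basis of every occurrence. Choose $c'$ so that $(A^T,I,c,c')$ is full, and so small that replacing $c$ by $c+\theta c'$ changes none of their signs for $0\le\theta\le1$. The optimal bases on $[0,1]$ are then unchanged. ⊠

The same lower bounds on $|S_\sigma|$ hold for the three multiparametric programs of [1, section 5]. Add further generic parameter directions, and count only the bases obtained when the new parameters are zero.

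## 5. Concluding Remarks

(a) Adler's bound holds for every choice of full data. Corollary 1 to Theorem 3.1 shows that no polynomial bound of this generality is possible for any distribution of directions that puts constant probability on weights at most $\delta n$. The reversals may be dependent, and the distribution may be chosen after seeing the data. Conditioning on solvability does not help, since all these occurrences are solvable.

(b) We have not obtained $2^{\Omega(n)}$ bases together with $\Omega(n)$ reversals. Theorem 3.1 cannot give this. By Valiant's depth reduction [24], deleting a fixed fraction of the vertices of a bounded-degree acyclic graph can always reduce its depth to $k^{1-\Omega(1)}$. It is open whether linear programs have a similar limitation. The largest fraction of reversals compatible with superpolynomial paths is also open. It is positive by our results and at most $1/4$ by Theorem 1.1.

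(c) The construction is probabilistic, its constants are poor, and it uses widely separated numerical scales. We claim no bound on the size of the entries. The results concern the parametric path, and do not show that other pivoting rules are slow on these programs.
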